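\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=60pt]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
{\Large\bfseries A Short Proof of Filter Invertibility for the \\ Zero-Inflated Autoregressive Conditional Duration Model}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract:}
Trade durations with many zeros can be described by a zero-inflated negative binomial distribution with a score-driven scale. The main theorem of Blasques, Holý, and Tomanová states that the corresponding filter is uniformly invertible under two parameter restrictions. We give a short proof under the same restrictions, using no external result beyond the ergodic theorem. Writing the score as a posterior probability times the negative binomial score leads to one function of the observation that bounds both the slope and the size of the update. Invertibility then reduces to the root test for a single series. The argument also avoids an incorrect inequality in the original proof. The same series gives consistency of the maximum likelihood estimator without a finite mean, and asymptotic normality under an integrable Hessian without invertibility of the derivative filters.

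\medskip
\noindent\textbf{Keywords:} Filter Invertibility, Score-Driven Model, Zero Inflation, Trade Durations, Maximum Likelihood.

\medskip
\noindent\textbf{JEL Codes:} C13, C22, C41.

\section{Introduction}
\label{sec:intro}

Waiting times between trades are serially dependent, and the autoregressive conditional duration (ACD) model of \citet{Engle1998} is the usual tool for describing them. In modern data, many of these waiting times are zero. \citet{BHT}, henceforth BHT, accommodate the zeros in the zero-inflated ACD model. It combines a zero-inflated negative binomial distribution with the score dynamics of \citet{Creal2013} and \citet{Harvey2013}.

The likelihood of this model is computed by a recursion started at an arbitrary value. Inference therefore requires the recursion to forget its starting value, a property known as invertibility. The main theorem of BHT, their Proposition 1, gives explicit restrictions under which this happens exponentially fast and uniformly in the parameters.\footnote{Statement numbers and comments on proofs refer to the arXiv version of BHT.} Their Lemmas 1 and 2 deduce consistency and asymptotic normality.

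The original proof has three parts. It establishes a logarithmic moment of the update through a chain of estimates, expands the derivative of the score and bounds it term by term, and invokes the theorem of \citet{Bougerol1993}. The first two parts are each done separately for zero and positive durations. One of the bounds at zero is incorrect, although the proposition is true.

We work with the posterior probability that an observation comes from the negative binomial component. In terms of this probability, the slope of the score is a difference of two nonnegative terms, each bounded by inspection. The resulting Lipschitz bound also dominates the score itself. Hence moving the start of the filter one step into the past changes its output by at most a constant times a product of Lipschitz bounds, and these products are summable. This removes the logarithmic moment estimates and the appeal to Bougerol's theorem.

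The same products show that the total effect of the starting value on the log likelihood converges uniformly to a continuous function of the parameter. Such a term cannot affect the limit distribution of a consistent estimator. We thus recover the two lemmas of BHT without comparing the derivatives of the initialized and stationary filters.

Section \ref{sec:lit} describes the earlier work on which we draw, and Section \ref{sec:model} sets up the model. Section \ref{sec:theory} states the results, Section \ref{sec:disc} comments on the restrictions, and Section \ref{sec:conclusion} concludes. All proofs are in Appendix \ref{app:proofs}.

\section{Literature Review}
\label{sec:lit}

\subsection{Invertibility of Observation-Driven Filters}

The standard route to invertibility applies \citet{Bougerol1993} in a space of functions of the parameter; see \citet{Straumann2006}, \citet{Wintenberger2013}, and \citet{Blasques2018,Blasques2022}. Underlying it is the classical method of backward iteration, surveyed by \citet{Diaconis1999}, which we use directly. The formulation closest to ours is that of \citet[Lemma 22 of the arXiv version]{Douc2013}. They assume a Lipschitz bound depending only on the observation, together with a separate logarithmic moment of the update. These general results leave the model-specific bounds to be found, and we know of no derivation of them for the present model other than that of BHT.

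\citet{Donker2025} obtain stability from separate upper and lower bounds on the slope of the score. For the type of filter considered here, they need bounds that hold uniformly over all observations, whereas our slope grows linearly in the duration. Our formula for the slope is a special case of the missing-information identity of \citet{Louis1982}.

\subsection{Maximum Likelihood Theory}

Our consistency proof is the one-sided argument of \citet{Wald1949}, used for observation-driven models by \citet{Douc2013}, \citet{Wintenberger2013}, and \citet{Blasques2018}. For asymptotic normality, BHT follow \citet{Straumann2006} and \citet{Blasques2022} in requiring the derivatives of the filter to be invertible as well. We instead compare values of the likelihood, as in the proof of \citet[Theorem 5.23]{Vaart1998}. The familiar derivative recursions enter only to show that the stationary filter is smooth, where we borrow the notion of a tempered sequence from random dynamical systems \citep{Arnold1998}.

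\section{Zero-Inflated ACD Model}
\label{sec:model}

Durations $x$ take values in $\{0,1,2,\ldots\}$. As in the theoretical part of BHT, the logarithmic scale $f\in\mathbb{R}$ varies over time, while the dispersion $\alpha>0$ and the inflation probability $\pi\in[0,1)$ are static. A prime denotes differentiation in $f$.

\subsection{Negative Binomial Distribution}

The negative binomial distribution with mean $e^f$ has probabilities
\begin{equation*}
q(x)=\frac{\Gamma(x+\alpha^{-1})}{x!\,\Gamma(\alpha^{-1})}\,(1-u)^{1/\alpha}u^{x},
\qquad u=\frac{\alpha e^f}{1+\alpha e^f}\in(0,1).
\end{equation*}
Since $u'=u(1-u)$, its score is
\begin{equation}
\label{eq:r}
r=(\ln q)'=x-(x+\alpha^{-1})u .
\end{equation}

\subsection{Zero-Inflation}

The zero-inflated probabilities and the posterior probability of the negative binomial component are
\begin{equation*}
p(x)=p(x\mid f,\alpha,\pi)=\pi\one_{\{x=0\}}+(1-\pi)q(x),
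\qquad w=\frac{(1-\pi)q(x)}{p(x)} .
\end{equation*}
For $x>0$ we have $w=1$. For $x=0$ we have $0<w\le 1-\pi$, because $p(0)\ge q(0)$. The score is
\begin{equation}
\label{eq:s}
s(x,f)=(\ln p)'=wr .
\end{equation}

\subsection{Score-Driven Dynamics}

Let $\theta=(\alpha,\pi,c,b,a)^\top$. Given observations $x_1,x_2,\ldots$ and a starting value $\hat f_1\in\mathbb{R}$, the filter $\hat f_i=\hat f_i(\theta)$ is defined by
\begin{equation}
\label{eq:filter}
\hat f_{i+1}=\phi_i(\hat f_i),\qquad \phi_i(f)=c+bf+a\,s(x_i,f).
\end{equation}

\section{Estimation and Asymptotic Properties}
\label{sec:theory}

The parameter ranges over the box
\begin{equation*}
\Theta=[\alpha^-,\alpha^+]\times[\pi^-,\pi^+]\times[c^-,c^+]\times[b^-,b^+]\times[a^-,a^+],
\qquad \alpha^->0,\quad 0\le\pi^-\le\pi^+<1 .
\end{equation*}
BHT take $c$, $b$, and $a$ to be positive, as specified in their proof. We need only that $a^+>0$ and that $|a|\le a^+$ and $|b|\le b^+$ on $\Theta$. We write $\|\cdot\|_\Theta$ for the supremum norm over $\Theta$.

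The observations are strictly stationary and ergodic, and need not follow the model. Such a sequence has a stationary and ergodic two-sided extension, so we index it by $\mathbb{Z}$ and put $\mathcal{F}_i=\sigma(x_j:j\le i)$. The maximum likelihood (ML) estimator $\hat\theta_n=\hat\theta_n(x_1,\ldots,x_n)$ is any maximizer over $\Theta$ of the continuous function
\begin{equation*}
\hat L_n(\theta)=\frac1n\sum_{i=1}^n\hat\ell_i(\theta),\qquad
\hat\ell_i(\theta)=\ln p\bigl(x_i\mid \hat f_i(\theta),\alpha,\pi\bigr).
\end{equation*}

\subsection{Filter Invertibility}

The main result is Proposition 1 of BHT. We omit their assumption $\E[\ln^+x_1]<\infty$, which is implied by \eqref{eq:R2}.

\begin{proposition}[Filter invertibility]
\label{prop:inv}
Let $\{x_i\}$ be strictly stationary and ergodic, and suppose that
\begin{align}
\frac{a^+(1-\pi^-)^2}{2\alpha^-}+\frac{a^+(1-\pi^-)}{(\alpha^-)^2}+b^+&<1, \label{eq:R1}\\
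\E\left[\ln\left(\frac{a^+(\alpha^+x_1+1)}{4\alpha^-}+b^+\right)\,\middle|\,x_1>0\right]&<0. \label{eq:R2}
\end{align}
Then there exist $\rho>1$ and a strictly stationary and ergodic sequence $\{f_i\}_{i\in\mathbb{Z}}$ of random continuous functions on $\Theta$, with $f_i$ measurable with respect to $\mathcal{F}_{i-1}$, such that almost surely
\begin{equation*}
\rho^{\,i}\,\|\hat f_i-f_i\|_\Theta\to0\quad\text{as } i\to\infty,\quad\text{for every }\hat f_1\in\mathbb{R}.
\end{equation*}
For each $\theta\in\Theta$, the sequence $\{f_i(\theta)\}$ is the almost surely unique strictly stationary solution of $f_{i+1}=\phi_i(f_i)$.
\end{proposition}

\subsection{Consistency}

Define $\ell_i$ and $L_n$ like $\hat\ell_i$ and $\hat L_n$, with $f_i$ in place of $\hat f_i$. Since $\ell_i\le0$, the expectation $L_\infty(\theta)=\E[\ell_1(\theta)]$ exists in $[-\infty,0]$. The next statement is Lemma 1 of BHT without their assumption $\E[x_1]<\infty$.

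\begin{lemma}[Consistency]
\label{lem:cons}
In the setting of Proposition \ref{prop:inv}, if $\theta_0$ is the unique maximizer of $L_\infty$ on $\Theta$, then $\hat\theta_n\to\theta_0$ almost surely.
\end{lemma}

\subsection{Asymptotic Normality}

The model is well specified if $\mathrm{P}[x_i=x\mid\mathcal{F}_{i-1}]=p(x\mid f_i(\theta_0),\alpha_0,\pi_0)$ for all $x$. Dots denote total derivatives in $\theta$. Their existence is shown in the proof.

\begin{lemma}[Asymptotic normality]
\label{lem:norm}
In the setting of Lemma \ref{lem:cons}, let the model be well specified. Suppose that, for some closed ball $U\subset\mathrm{int}(\Theta)$ of positive radius centered at $\theta_0$,
\begin{equation}
\label{eq:H}
\E\Bigl[\sup_{\theta\in U}\|\ddot\ell_1(\theta)\|\Bigr]<\infty .
\end{equation}
Then $\mathcal{I}=\E[\dot\ell_1(\theta_0)\dot\ell_1(\theta_0)^\top]$ is finite and positive definite, and
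$\sqrt n(\hat\theta_n-\theta_0)\stackrel{d}{\to}N(0,\mathcal{I}^{-1})$.
\end{lemma}

Like Lemma 2 of BHT, this statement has a regularity hypothesis beyond \eqref{eq:R1} and \eqref{eq:R2}. BHT assume a fourth moment and import further conditions from \citet[Theorem 4.16]{Blasques2022}. In the form in which their proof writes them out (see its step (iv)), their assumptions include
\begin{equation}
\label{eq:BHTmom}
\E[x_1^4]<\infty,\qquad \E\bigl[\|\dot f_1(\theta_0)\|^4\bigr]<\infty,\qquad
\E\Bigl[\sup_{\theta}\|\ddot f_1(\theta)\|^4\Bigr]<\infty .
\end{equation}
We check at the end of Appendix \ref{app:proofs} that \eqref{eq:BHTmom} implies \eqref{eq:H}.

\section{Discussion}
\label{sec:disc}

\subsection{The Bound at Zero Durations}

The original proof bounds $|s'(0,f)|$ by $(1-\pi)^2/(2\alpha)+(1-\pi)/\alpha^2$. It uses the inequality $e^{2f}/(1+\alpha e^f)^2\le1/(2\alpha)$, which fails for $\alpha<2$ and large $f$. The bound on $|s'(0,f)|$ can itself fail. Fix $\pi>1/2$ and $u=1/2$, and let $\alpha\to\infty$. Then $w\to1-\pi$, and formula \eqref{eq:slope} below gives $\alpha|s'(0,f)|\to(1-\pi)/4>(1-\pi)^2/2$. The proposition survives because \eqref{eq:R1} is needed only for the positive part of $s'(0,f)$. The negative part is controlled by \eqref{eq:R2}.

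\subsection{Weaker Restrictions}

Our proofs use \eqref{eq:R1} and \eqref{eq:R2} only through the condition $\E[\ln\lambda(x_1)]<0$, with $\lambda$ defined in \eqref{eq:lambda}. In particular, the first summand of \eqref{eq:R1} can always be deleted. If $\alpha^-(\alpha^-+1)\ge4(1-\pi^-)$, then $\lambda(0)\le\lambda(1)$ and \eqref{eq:R1} can be dropped altogether. This is the case when $\alpha^-\ge1$ and $\pi^-\ge1/2$.

\section{Conclusion}
\label{sec:conclusion}

Three observations shorten the theory of the zero-inflated ACD model.
\begin{enumerate}
\item The factorization $s=wr$ gives one slope formula for all durations, from which a Lipschitz bound can be read off.
\item That bound also dominates the score, so invertibility follows from the convergence of a single series.
\item The same series removes the starting value from both the consistency and the limit distribution of the estimator.
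\end{enumerate}
As in BHT, the theory does not cover time-varying dispersion or inflation.

\appendix

\section{Proofs of Asymptotic Properties}
\label{app:proofs}

\noindent\textit{Proof of Proposition \ref{prop:inv}:}

\emph{(i) One bound for the update.} By \eqref{eq:r} and \eqref{eq:s}, $w'=w(r-s)=w(1-w)r$, and so
\begin{equation}
\label{eq:slope}
s'=w(1-w)r^2-w(x+\alpha^{-1})u(1-u).
\end{equation}
This is a difference of two nonnegative terms. The first vanishes for $x>0$, where $w=1$. It is at most $(1-\pi)/\alpha^2$ for $x=0$, where $w\le1-\pi$ and $r=-u/\alpha$. The second is at most $(x+\alpha^{-1})/4$. Hence, for all $f\in\mathbb{R}$ and $\theta\in\Theta$,
\begin{equation}
\label{eq:lambda}
|b+as'(x,f)|\le\lambda(x):=b^++a^+\max\left\{\frac{1-\pi^-}{(\alpha^-)^2}\,\one_{\{x=0\}},\ \frac{\alpha^-x+1}{4\alpha^-}\right\}.
\end{equation}
Restriction \eqref{eq:R2} gives $\ln\lambda(1)\le\E[\ln\lambda(x_1)\mid x_1>0]<0$. Also $\lambda(0)<1$: the first entry of the maximum yields a value below $1$ by \eqref{eq:R1}, and the second a value below $\lambda(1)$. Thus
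\begin{equation*}
\gamma:=-\E[\ln\lambda(x_1)]>0,
\end{equation*}
and $\gamma$ is finite because $\lambda\ge a^+/(4\alpha^-)>0$. This lower bound and $|s|\le|r|\le x+1/\alpha^-\le4\lambda(x)/a^+$ provide a constant $K$ such that, for all $x$, $f$, and $\theta$,
\begin{equation}
\label{eq:size}
|s(x,f)|\le K\lambda(x),\qquad |c+as(x,0)|\le K\lambda(x).
\end{equation}

\emph{(ii) One series.} For $m\le i$, put
\begin{equation*}
\Phi_{m,i}=\phi_{i-1}\circ\cdots\circ\phi_m,\qquad \Lambda_{m,i}=\lambda(x_m)\cdots\lambda(x_{i-1}),
\end{equation*}
with $\Phi_{i,i}$ the identity and $\Lambda_{i,i}=1$. By \eqref{eq:lambda}, the map $\Phi_{m,i}$ is $\Lambda_{m,i}$-Lipschitz for every $\theta$. By the ergodic theorem, almost surely
\begin{equation}
\label{eq:root}
\Lambda_{m,i}^{1/(i-m)}\to e^{-\gamma}<1\qquad\text{as } i-m\to\infty\text{ with either index fixed.}
\end{equation}
For $m<i$, \eqref{eq:size} gives
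\begin{equation*}
\|\Phi_{m,i}(0)-\Phi_{m+1,i}(0)\|_\Theta\le\Lambda_{m+1,i}\,\|\phi_m(0)\|_\Theta\le K\Lambda_{m,i},
\end{equation*}
which is summable in $m$ by the root test. Therefore $f_i=\lim_{m\to-\infty}\Phi_{m,i}(0)$ exists uniformly on $\Theta$, is continuous, and satisfies $f_{i+1}=\phi_i(f_i)$. It is a fixed measurable function of $(x_{i-1},x_{i-2},\ldots)$, so $\{f_i\}$ is strictly stationary and ergodic. Moreover,
\begin{equation}
\label{eq:forget}
\|\hat f_i-f_i\|_\Theta\le\Lambda_{1,i}\,\|\hat f_1-f_1\|_\Theta,
\end{equation}
and \eqref{eq:root} gives the asserted convergence for any $\rho\in(1,e^\gamma)$.

Finally, let $\{g_i\}$ be any strictly stationary solution at a given $\theta$. Then $|g_i-\Phi_{m,i}(0)|\le\Lambda_{m,i}|g_m|$, which tends to zero in probability as $m\to-\infty$ because the law of $g_m$ is fixed. Hence $g_i=f_i(\theta)$ almost surely. \qed

\bigskip
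\noindent\textit{Proof of Lemma \ref{lem:cons}:}

Since $(\ln p)'=s$, the bounds \eqref{eq:size} and \eqref{eq:forget} give $\|\hat\ell_i-\ell_i\|_\Theta\le K\Lambda_{1,i+1}\|\hat f_1-f_1\|_\Theta$. This is summable by \eqref{eq:root}, so almost surely
\begin{equation}
\label{eq:Rn}
R_n:=n(\hat L_n-L_n)\ \text{ converges uniformly on $\Theta$ to a continuous function.}
\end{equation}

Fix $\varepsilon>0$ and let $A=\{\theta\in\Theta:\|\theta-\theta_0\|\ge\varepsilon\}$, which we may assume nonempty. The function $\ell_1$ is continuous and nonpositive. As a relatively open ball $B\subset\Theta$ shrinks to its center $\theta\in A$, monotone convergence gives $\E[\sup_B\ell_1]\downarrow L_\infty(\theta)<L_\infty(\theta_0)$. By compactness, $A$ is covered by finitely many balls $B_j$ with $\E[\sup_{B_j}\ell_1]<L_\infty(\theta_0)$. The ergodic theorem also holds for nonpositive variables with mean $-\infty$, by truncation. Together with \eqref{eq:Rn}, it yields almost surely
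\begin{equation*}
\limsup_{n\to\infty}\,\sup_A\hat L_n\le\max_j\E\Bigl[\sup_{B_j}\ell_1\Bigr]<L_\infty(\theta_0)=\lim_{n\to\infty}\hat L_n(\theta_0).
\end{equation*}
Hence $\hat\theta_n\notin A$ for all large $n$. \qed

\bigskip
\noindent\textit{Proof of Lemma \ref{lem:norm}:}

\emph{(i) Smoothness.} With $t=\alpha^{-1}\ln(1+e^{f+\ln\alpha})\ge0$, we have $p(0)=\pi+(1-\pi)e^{-t}$ and
\begin{equation}
\label{eq:logp}
\ln p(x)=\ln\frac{1-\pi}{x!}+\sum_{k=0}^{x-1}\ln(1+\alpha k)+x(f-\alpha t)-t\qquad\text{for }x\ge1 .
\end{equation}
For $\theta\in U$, each partial derivative of $\alpha t$ of positive order is bounded. Those of $t$ are therefore $O(1+t)=O(1+|f|)$, and those of $e^{-t}$ are bounded. As $\pi$ stays away from $0$ and $1$ on $U$, it follows that
\begin{equation}
\label{eq:growth}
\text{each partial derivative of $\ln p$ of positive order in $(f,\alpha,\pi)$ is }O(1+x+|f|).
\end{equation}

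Fix a sample path satisfying \eqref{eq:root}. For every $\varepsilon>0$ there is then a finite $C$ with
\begin{equation*}
\Lambda_{j,i}=\Lambda_{j,0}/\Lambda_{i,0}\le Ce^{-\gamma(i-j)+\varepsilon|j|}\qquad\text{for } j\le i\le0 .
\end{equation*}
Call a sequence $(z_i)_{i\le0}$ tempered if $z_i=O(e^{\varepsilon|i|})$ for every $\varepsilon>0$. Sums and products of tempered sequences are tempered. The last display shows that $\lambda(x_i)$, and hence $x_i$, is tempered. It also shows that $\sum_{j<i}\Lambda_{j+1,i}|z_j|$ is tempered whenever $z_i$ is.

Put $g_{m,i}=\Phi_{m,i}(0)$, and let $D$ be a partial derivative in $\theta$ of order $k\ge0$. On $U$,
\begin{equation*}
Dg_{m,m}=0,\qquad |Dg_{m,i+1}|\le\lambda(x_i)\,|Dg_{m,i}|+P_{m,i}.
\end{equation*}
For $k=0$ we can take $P_{m,i}=K\lambda(x_i)$. For $k\ge1$, the chain rule and \eqref{eq:growth} let us take for $P_{m,i}$ a fixed polynomial in $x_i$ and the absolute values of the derivatives of $g_{m,i}$ of orders $0,\ldots,k-1$. By induction on $k$, the sequence $\sup_{m\le i}\sup_U|Dg_{m,i}|$ is tempered, and in particular finite at $i=0$. By the Arzelà--Ascoli theorem, $f_0=\lim_m g_{m,0}$ is smooth on $U$. By stationarity, all $f_i$ and $\ell_i$ are almost surely smooth on $U$.

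\emph{(ii) The score.} Given $\mathcal{F}_{i-1}$, the identity $\sum_xp(x\mid f_i(\theta),\alpha,\pi)=1$ can be differentiated twice term by term. Indeed, its terms decay geometrically in $x$, uniformly on $U$, and by \eqref{eq:growth} differentiation adds only polynomial factors. At $\theta_0$ this gives
\begin{equation*}
\E[\dot\ell_i\mid\mathcal{F}_{i-1}]=0,\qquad
\E[\dot\ell_i\dot\ell_i^\top\mid\mathcal{F}_{i-1}]=-\E[\ddot\ell_i\mid\mathcal{F}_{i-1}].
\end{equation*}
Thus $\mathcal{I}=-\E[\ddot\ell_1(\theta_0)]$ is finite by \eqref{eq:H}. The theorem of \citet{Billingsley1961} states that $n^{-1/2}\sum_{i=1}^n\xi_i\stackrel{d}{\to}N(0,\E[\xi_1^2])$ for stationary, ergodic, square-integrable martingale differences $\xi_i$. Applying it to linear combinations of the entries of $\dot\ell_i(\theta_0)$, we obtain
\begin{equation*}
Z_n:=\sqrt n\,\dot L_n(\theta_0)\stackrel{d}{\to}N(0,\mathcal{I}).
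\end{equation*}

\emph{(iii) Nonsingularity.} Suppose $v^\top\mathcal{I}v=0$ for $v=(v_\alpha,v_\pi,v_c,v_b,v_a)^\top$, and evaluate everything at $\theta_0$. Every duration has positive conditional probability, so almost surely
\begin{equation*}
v_\alpha\,\partial_\alpha\ln p(x\mid f_i,\alpha,\pi)-\frac{v_\pi}{1-\pi}+(v^\top\dot f_i)\,s(x,f_i)=0\qquad\text{for all }x\ge1 .
\end{equation*}
On $x\ge1$, the score is affine in $x$ with slope $1-u>0$, while $\partial_\alpha\ln p$ is not affine, by \eqref{eq:logp}. Hence $v_\alpha=0$, then $v^\top\dot f_i=0$ for every $i$, and then $v_\pi=0$. Differentiating $f_{i+1}=\phi_i(f_i)$ in the direction $v$ now gives $v_c+v_bf_i+v_as(x_i,f_i)=0$. Since $s(x_i,f_i)$ is nondegenerate given $\mathcal{F}_{i-1}$, we get $v_a=0$.

If $v_b\ne0$, then $f_i$ is constant, and the recursion forces $a_0=0$. But $f_i(\theta)=c/(1-b)$ whenever $a=0$, so $L_\infty$ would be constant on a segment through the interior point $\theta_0$. This contradicts uniqueness. Therefore $v_b=v_c=0$, and $\mathcal{I}$ is positive definite.

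\emph{(iv) Comparison of likelihood values.} Let $\omega_i(\delta)=\sup_{\|\theta-\theta_0\|\le\delta}\|\ddot\ell_i(\theta)-\ddot\ell_i(\theta_0)\|$ for small $\delta>0$. By the ergodic theorem, almost surely
\begin{equation*}
\limsup_{n\to\infty}\sup_{\|\theta-\theta_0\|\le\delta}\|\ddot L_n(\theta)+\mathcal{I}\|\le\E[\omega_1(\delta)].
\end{equation*}
The right side tends to zero with $\delta$, by \eqref{eq:H} and dominated convergence. Now let $\theta_n=\theta_0+h_n/\sqrt n$ be any random sequence converging to $\theta_0$ in probability. By \eqref{eq:Rn}, $R_n(\theta_n)-R_n(\theta_0)=o_P(1)$. Taylor's formula for $L_n$ therefore gives
\begin{equation*}
n\hat L_n(\theta_n)-n\hat L_n(\theta_0)=h_n^\top Z_n-\tfrac12h_n^\top\mathcal{I}h_n+o_P(1+\|h_n\|^2).
\end{equation*}
Apply this to $h_n=\sqrt n(\hat\theta_n-\theta_0)$, as Lemma \ref{lem:cons} permits, and to $h_n=\mathcal{I}^{-1}Z_n=O_P(1)$. The second choice gives a point of $\Theta$ with probability tending to one, and the first maximizes $\hat L_n$. Subtracting, we find that $d_n=\sqrt n(\hat\theta_n-\theta_0)-\mathcal{I}^{-1}Z_n$ satisfies
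\begin{equation*}
\tfrac12d_n^\top\mathcal{I}d_n\le o_P(1+\|d_n\|^2).
\end{equation*}
By (iii), $d_n\to0$ in probability, and (ii) completes the proof. \qed

\bigskip
\noindent\textit{Proof that \eqref{eq:BHTmom} implies \eqref{eq:H}:}

Let $C$ denote finite constants. We have $|\phi_i(f)|\le b^+|f|+C(1+x_i)$ with $b^+<1$. Hence $\|f_1\|_\Theta\le C\sum_{k\ge0}(b^+)^k(1+x_{-k})$, which has a finite fourth moment. So does $\sup_U\|\dot f_1\|\le\|\dot f_1(\theta_0)\|+C\sup_U\|\ddot f_1\|$. By the chain rule and \eqref{eq:growth}, on $U$,
\begin{equation*}
\|\ddot\ell_1\|\le C\,(1+x_1+|f_1|)\,\bigl(1+\|\dot f_1\|^2+\|\ddot f_1\|\bigr).
\end{equation*}
The suprema of both factors are square integrable, and the Cauchy--Schwarz inequality gives \eqref{eq:H}. \qed

\end{document}
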